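# Variable Selection in Causal Inference: the Oracle Property for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle theorems for confounder selection give sufficient conditions for particular methods, under restrictions on the dependence among the covariates and the treatment. In the normal linear outcome model, we give necessary and sufficient conditions for each individual design. The bounds hold in finite samples and in any dimension, and assume only that the design identifies the model. If any procedure has the oracle property with $2s$ active covariates, then ours has it with $s$ active covariates and coefficients $4+\epsilon$ times as large. A second result avoids the change of sparsity, at the cost of a factor of order $(\log s)^{1/2}$. As applications, we show that weak confounders can be retained at a signal strength free of the dimension, and that penalized subset selection can lose a polynomial factor under limited overlap.

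## 1. Introduction

An analyst who estimates a treatment effect from observational data has to decide which covariates to adjust for. Leaving out a confounder causes bias, and adjusting for an instrument costs precision. A selection method has the *oracle property* if, with high probability, it reproduces the analysis of someone who knows the confounders and outcome predictors.

Ertefaie et al. (2015, Theorem 1) establish an oracle property for a method that penalizes the outcome and treatment models together. Their theorem has a fixed number of orthogonal covariates and fixed coefficients. Their motivation is the *weak confounder*, which predicts the treatment well and the outcome barely. Asymptotics with fixed coefficients cannot say how weak such a variable may be. Related results are given by Shortreed & Ertefaie (2017) and Baldé (2023), and Tang et al. (2023) reach ultra-high dimensions by screening. These are sufficient conditions for specific methods.

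More is known in linear regression. Zhang (2010) proves the oracle property under sparse eigenvalue bounds. Sharp thresholds are available for orthogonal designs (Butucea et al., 2018), independent normal designs (Roy et al., 2022), and sparse Gram matrices with random supports (Jin et al., 2014).

The closest work allows general dependence. Wainwright (2009) gives upper and lower bounds in terms of different functionals of the covariance. Guo et al. (2020) and Roy et al. (2023) give margin conditions for best subset selection, with partial converses for that method. Gao & Aragam (2025) obtain matching bounds for the least favourable covariance in a class. None of these determines what the best procedure can achieve on a given design.

Our objective is to answer that question. We need no eigenvalue bound, overlap condition or treatment model, and the required signal may vary between covariates. Up to a factor of four in the signal and two in the sparsity, the resulting condition is implied by any condition under which some method has the oracle property uniformly. Section 4 gives a design on which it is weaker than the usual margin condition by a polynomial factor, and on which best subset selection itself fails.

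## 2. Preliminaries & Notation

Let $Y$ and $D$ be the $n$-vectors of outcomes and treatments, with $D$ not constant, and let $X$ be an $n\times r$ matrix of centred covariates. We use the outcome model of Ertefaie et al. (2015),
$$Y=\mu\mathbf 1+\theta D+X\beta+\varepsilon,\qquad \varepsilon\mid X,D\sim N(0,\sigma^2I).$$
With no unmeasured confounding, $\theta$ is the causal effect. The support $S$ of $\beta$ consists of the confounders and outcome predictors. Its complement consists of instruments and irrelevant variables. All probabilities are conditional on $(X,D)$, so the treatment mechanism is arbitrary. We treat $\sigma$ as known until Section 3.4.

### 2.1. Removing the treatment

Let $y$ and $Z$ be the residuals of $Y/\sigma$ and $X/\sigma$ after regression on $(\mathbf 1,D)$. Then $y=Z\beta+\xi$, where $\xi$ is standard normal on the residual space.

Write $(\hat\theta^W,\hat\beta^W)$ for the least squares estimator that uses the covariates in $W$, padded with zeros. Let $\mathrm{RSS}(W)$ be its residual sum of squares and $P_W$ the projection on the span of $Z_W$. Put $g^W=(Z_W^\top Z_W)^{-1}Z_W^\top\xi$, so that $\hat\beta^W=\beta+g^W$ when $W\supseteq S$.

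Fix $1\le s\le r$. Our only standing assumption on the design is that *every set of at most $2s$ columns of $Z$ is linearly independent*.

**Remark 1:** If this fails, a large multiple of a null vector is the difference of two $s$-sparse vectors with different supports. Selection is then impossible at any signal strength.

### 2.2. The oracle property

Let $w_1,\dots,w_r>0$ be weights, which may be any functions of $(X,D)$. Write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the size of the support, and $\|v\|_w=\max_j|v_j|/w_j$. Define
$$\Theta(s,t)=\{\beta:\ \|\beta\|_0\le s,\ \ |\beta_j|\ge tw_j\text{ whenever }\beta_j\ne0\}.$$
Following Zhang (2010), an estimator has the *oracle property on $\Theta(s,t)$ with error $\delta$* if, for all $\mu$, $\theta$ and $\beta\in\Theta(s,t)$,
$$\Pr\{(\hat\theta,\hat\beta)=(\hat\theta^S,\hat\beta^S),\ \operatorname{sgn}\hat\beta=\operatorname{sgn}\beta\}\ge1-\delta .$$
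Estimators may be randomized. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $z_\delta=\Phi^{-1}(1-\delta)$, and $c,C$ for positive universal constants.

Section 3 contains the estimator and the results, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 3. Penalization and Treatment Effect Estimation

### 3.1. Penalized objective function

Three functionals of the design govern the problem. The first two measure the error of least squares in a given model:
$$U=\max_{|W|\le2s}\max_{j\in W}\frac{\operatorname{sd}(g_j^W)}{w_j}=\max_{1\le\|v\|_0\le2s}\frac{\|v\|_w}{\|Zv\|},\qquad B=\max_{|W|\le2s}\operatorname{median}\|g^W\|_w .$$
The two expressions for $U$ agree by the Cauchy–Schwarz inequality.

The third counts the ways to enlarge a model while changing its fit little. For disjoint sets $T,F$, each of size at most $s$, let
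$$\rho(F\mid T)=\min\{\|Zv\|:\ \operatorname{supp}v\subseteq T\cup F,\ |v_j|\ge w_j\text{ for }j\in F\}.$$
For each $T$, list the nonempty sets $F$ in increasing order of $\rho(F\mid T)$, breaking ties in a fixed way. If $F$ is in position $k$, put $\ell(F\mid T)=(2\log k)^{1/2}$. Put $\ell(\emptyset\mid T)=0$ and
$$A=\max_T\max_{F\ne\emptyset}\frac{\ell(F\mid T)}{\rho(F\mid T)} .$$

A candidate $b$ with support $T$ is compared with the least squares fit in each enlarged model. Define
$$d_W(b)=\min\{\|Z(\hat\beta^W-b-e)\|:\ \operatorname{supp}e\subseteq W,\ \|e\|_w\le B\},$$
$$M(b)=\max_{F\subseteq T^c,\ |F|\le s}\{d_{T\cup F}(b)-\ell(F\mid T)\}.\tag{1}$$
Let $\hat S$ be the support of a minimizer of $M$ over $\Theta(s,t)$, and set $(\hat\theta,\hat\beta)=(\hat\theta^{\hat S},\hat\beta^{\hat S})$. A minimizer exists because $M$ is continuous and coercive for each support.

The vector $e$ is essential. Without it, the squared discrepancy at the true parameter is chi-squared with $|W|$ degrees of freedom. With it, the discrepancy has a standard normal tail bound whatever the size of $W$. The penalty therefore depends on the number of close competitors, and has no term for their dimension.

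Calibration by $(2\log k)^{1/2}$ follows Barron et al. (1999) and Dümbgen & Spokoiny (2001). Covering a normal vector by a box plus a Euclidean ball is a familiar use of Borell's (1975) inequality; see van der Vaart & van Zanten (2008). Lower bounds on the coefficients also enter the estimators of Jin et al. (2014) and Gao et al. (2023).

### 3.2. Main Theorem

**Theorem 1 (Oracle properties).** *The following hold for all $n,r,s$, all designs as in Section 2.1, and all weights.*

*(a) If $\lambda\ge1$ and*
$$t>2(A+B+\lambda U),\tag{2}$$
*then the estimator defined by (1) has the oracle property on $\Theta(s,t)$ with error $2e^{-\lambda^2/2}$.*

*(b) If any estimator has the oracle property on $\Theta(2s,t)$ with error $\delta\le1/8$, then*
$$t\ge\max(A,\ B,\ 2z_\delta U).$$

*(c) Consider any sequence of problems in which some estimator has the oracle property on $\Theta(2s,t)$ with error tending to zero. For every fixed $\epsilon>0$, minimizing (1) over $\Theta\{s,(4+\epsilon)t\}$ gives the oracle property on that class, with error tending to zero.*

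**Remark 2:** Suppose $r$ is fixed and $Z^\top Z/n$ has a positive definite limit. Take $s=r$ and $w_j=1$. Then $A,B,U=O(n^{-1/2})$, and the oracle property is attainable with vanishing error if and only if $n^{1/2}t\to\infty$. Letting also $t\to0$ covers every fixed $\beta$, without orthogonality. More generally, whenever $s=r$ the classes in (a) and (b) coincide.

Asking only for the support, and not the signs, changes the answer very little.

**Proposition 1.** *If any rule recovers $S$ with probability at least $1-\delta\ge7/8$ throughout $\Theta(2s,t)$, then*
$$t\ge\max\{A,\ cB/\log\log(16s),\ 2z_\delta U\}.$$

### 3.3. Bounds at the same sparsity

The change from $s$ to $2s$ can be exchanged for a logarithmic factor. For each sign pattern $\varsigma$ with at most $s$ nonzero entries, define the convex polyhedron
$$K_\varsigma=\{Z\beta:\ \beta\in\Theta(s,1),\ \operatorname{sgn}\beta=\varsigma\}.$$
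Let $\Delta_k$ be the infimum of the radii of balls that meet $k$ of these sets, and put
$$\Gamma=\max_{k\ge2}\frac{\{2\log(k/\delta)\}^{1/2}}{\Delta_k}.$$
This is a local entropy in the spirit of Birgé (1983), except that it counts sign patterns instead of parameter values.

**Theorem 2.** *Let $\delta\le1/8$. Let $t^*$ be the infimum of those $t$ for which some rule recovers $\operatorname{sgn}\beta$ with probability at least $1-\delta$ throughout $\Theta(s,t)$. Then*
$$\Gamma/4\ \le\ t^*\ \le\ \Gamma\{32+2\log(2s/\delta)\}^{1/2}.$$

The ratio of the bounds does not depend on $n$, $r$ or the design. Refitting gives the oracle property with error $2\delta$, provided the oracle's own signs are correct with probability $1-\delta$. A requirement of that kind is necessary by defin. The upper bound is proved by showing that the posterior entropy of the sign pattern decays exponentially in the signal-to-noise ratio. It does not produce an explicit rule.

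### 3.4. Choosing the Tuning Parameters

Given $s$, the weights and a target error $\delta$, take $\lambda=\{2\log(2/\delta)\}^{1/2}$ and any $t$ just above the bound in (2). The classes decrease in $t$, so the true size of the coefficients need not be known.

An unknown $\sigma$ may be replaced throughout by an estimate with $\sigma\le\hat\sigma\le(1+\epsilon)\sigma$. This leaves $\ell$ unchanged, does not increase $M(\beta)$, and multiplies $A,B,U$ by $\hat\sigma/\sigma$. The proof of Theorem 1(a) then applies with the bound in (2) multiplied by $1+\epsilon$.

If $s\log(er/s)=o(n)$, the choice $\hat\sigma^2=(1+\epsilon)\min_{|T|\le s}\mathrm{RSS}(T)/n$ qualifies with probability tending to one, for every design. Indeed, $\min_T\mathrm{RSS}(T)/\sigma^2$ lies between $\|\xi\|^2-\max_{|W|\le2s}\|P_W\xi\|^2$ and $\|\xi\|^2$, and the maximum is $o_p(n)$ by a union bound.

### 3.5. Estimation of the causal effect

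Under (2), the law of $(\hat\theta,\hat\beta)$ is within $2e^{-\lambda^2/2}$ in total variation of the exact normal law of the oracle estimator. In particular, the law of $\hat\theta$ is that close to
$$N\{\theta,\ \sigma^2/\mathrm{RSS}_D(S)\},$$
where $\mathrm{RSS}_D(W)$ is the residual sum of squares of $D$ on $(\mathbf 1,X_W)$. The usual confidence interval loses at most $2e^{-\lambda^2/2}$ in coverage, uniformly over $\Theta(s,t)$.

Any other second stage also agrees with its oracle version when $\hat S=S$. This includes the doubly robust estimator of Ertefaie et al. (2015).

### 3.6. Weak Confounders and Limited Overlap

We now make the conditions explicit. Suppose that the covariates alone satisfy, for some $\omega>0$,
$$\|Xv\|^2\ge n\omega\|v\|^2\qquad(\|v\|_0\le3s).\tag{3}$$
The treatment may be arbitrarily close to the span of a few covariates, so $Z$ may still be arbitrarily ill-conditioned.

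Let $\gamma^W$ be the coefficient vector of $X_W$ in the regression of $D$ on $(\mathbf 1,X_W)$. The largest standard error of the $j$th coefficient is given by
$$\mathrm{se}_j^2=\sigma^2\max_{W\ni j,\ |W|\le2s}\left[\{(X_W^\top X_W)^{-1}\}_{jj}+\frac{(\gamma_j^W)^2}{\mathrm{RSS}_D(W)}\right].$$

**Theorem 3.** *(a) Assume (3). Let $(R_1,\dots,R_r)$ be any permutation of $(1,\dots,r)$ determined by $(X,D)$. For $\lambda\ge1$, put*
$$w_j=\max\left[\sigma\left\{\frac{\log(1+R_j)}{n\omega}\right\}^{1/2},\ \lambda\,\mathrm{se}_j\right].$$
*The estimator defined by (1) has the oracle property on $\Theta(s,47)$ with error $2e^{-\lambda^2/2}$.*

*(b) Suppose $\|X_j\|^2\le n$ for all $j$. Take any weights, and let $R_j$ be the rank of $w_j$ in increasing order. If some estimator has the oracle property on $\Theta(2s,t)$ with error $\delta\le1/8$, then for every $j$,*
$$tw_j\ge\max\left\{\sigma\left(\frac{2\log R_j}{n}\right)^{1/2},\ 2z_\delta\,\mathrm{se}_j\right\}.$$

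When $\omega$ is bounded away from zero, this describes all attainable profiles of signal strength, up to constants and the doubling of $s$. Limited overlap enters only through $\mathrm{se}_j$, which is multiplied by neither $\log r$ nor any function of $s$.

**Remark 3:** Standardize the covariates and rank them by decreasing $|\hat\varrho_j|$, where $\hat\varrho_j$ is the sample correlation with the treatment. This is analogous to weighting hypotheses in multiple testing (Genovese et al., 2006).

Suppose that all principal submatrices of $X^\top X/n$ of order $q$ have norm at most $\kappa$. Then any $q$ of the $\hat\varrho_j^2$ sum to at most $\kappa$, so $R_j\le\kappa/\hat\varrho_j^2$ whenever $\hat\varrho_j^2>\kappa/q$. Suppose also that the squared multiple correlation of $D$ with any $2s$ covariates stays below a constant less than one. For fixed $\omega$, such a covariate needs only
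$$|\beta_j|\gtrsim\frac{\sigma}{n^{1/2}}\left[\lambda+\{\log(1+\kappa/\hat\varrho_j^2)\}^{1/2}\right],$$
where $\lambda\to\infty$ arbitrarily slowly. The bound does not involve $r$. By part (b), a bound common to all covariates must be at least $\sigma(2\log r/n)^{1/2}$. This quantifies the benefit that Ertefaie et al. (2015) sought from the treatment model.

## 4. Examples

### 4.1. The constants in Theorem 1

The coefficient of $A$ cannot be improved in either part of the theorem. Take $w_j=1$ in both examples.

First let $Z^\top Z=I$, with $s$ fixed and $r\to\infty$. Then $\rho(F\mid T)=|F|^{1/2}$ and $A=(2\log r)^{1/2}$. Thresholding $Z^\top y$ at $(1+\epsilon/2)A$ succeeds on $\Theta\{2s,(1+\epsilon)A\}$. The constant one in (b) is therefore sharp.

Next let $s=1$ and $r=2^m$. In orthonormal coordinates on the residual space, take $Z_j=(L,h_j)$, where $h_j$ runs through $\{0,1\}^m$. As $L\to\infty$, we have $\rho(\{i\}\mid\{j\})\to\|h_i-h_j\|$ and $\rho(\{i\}\mid\emptyset)\to\infty$. A Hamming ball of radius $q$ contains at most $(m+1)^q$ points. Hence, if $m\to\infty$ and $L$ grows fast enough,
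$$A\sim(2\log m)^{1/2},\qquad B,U=O(1).$$
Under the uniform prior on the vectors with a single nonzero entry equal to $t$, selection amounts to decoding $m$ independent bits. The best success probability is $\Phi(t/2)^m$, which tends to zero if $t\le(2-\epsilon)A$. No estimator can improve the constant two in (a).

### 4.2. Comparison with penalized subset selection

Let $\sigma=1$ and $r\ge2s$. Let $X_1,\dots,X_{2s}$ and an auxiliary centred vector $X_0$ be mutually orthogonal, each with squared norm $n$. The other covariates are orthogonal to these vectors and satisfy (3) with $\omega=1/2$; there may be more than $n$ of them. Suppose that the centred treatment is proportional to
$$X_1+\dots+X_{2s}+\{\log(1+r)\}^{-1/2}X_0 .$$
A rotation of the covariates arranges this for any nonconstant binary $D$. Take $w_j=\{2\log(1+r)/n\}^{1/2}$.

**Proposition 2.** *On this design, let $s\to\infty$ and $t\to\infty$.*

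*(a) The estimator defined by (1) has the oracle property on $\Theta(s,t)$ with error tending to zero.*

*(b) Suppose also that $t=o(s^{1/4})$. Every rule that minimizes $\mathrm{RSS}(T)+\mathrm{pen}(T)$, with a penalty not depending on $Y$, selects the wrong set with probability at least $1/2-o(1)$ at some $\beta\in\Theta(s,t)$ with $\|\beta\|_0=s$.*

Part (b) covers best subset selection with $s$ known, and penalties that depend on the treatment. These methods lose a factor of order at least $s^{1/4}$ here, although best subset selection is optimal over the class of designs studied by Gao & Aragam (2025).

The margin condition of Guo et al. (2020) asks that $\|(I-P_T)Z\beta\|^2\gtrsim|S\setminus T|\log r$ for all $T$ of size $s$. On this design it requires $t\gtrsim(s\log r)^{1/2}$, whereas $t\to\infty$ suffices.

## 5. Discussion

We have characterized the signal strength needed for the oracle property, design by design. The upper and lower bounds of Theorem 1 differ by a factor of four in the signal and two in the sparsity. We do not know whether the logarithm in Theorem 2 can be removed, which would give a constant-factor answer at a single sparsity level.

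The estimator needs an upper bound $s$ and an exhaustive search, so it is a benchmark and not a practical algorithm for large $r$. Gao & Aragam (2025) show that computational barriers arise under general dependence. Our guarantees also assume a normal linear outcome model and are uniform only over $\Theta(s,t)$. They do not remove the difficulties with smaller coefficients described by Leeb & Pötscher (2005). Theorem 1(b) shows how large the excluded neighbourhood of zero must be.

## Appendix

We use three known results. In each, $\xi$ is a standard normal vector.

* **Gaussian isoperimetry** (Borell, 1975). If $H$ is closed and $\Pr(\xi\in H)\ge1/2$, then $\Pr\{\operatorname{dist}(\xi,H)>x\}\le1-\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$.
* **Dudley's (1967) bound.** If a finite set of vectors $u_j$ with norm at most $t$ has covering numbers $N(\epsilon)$, then $E\max_j|\langle u_j,\xi\rangle|\le C\int_0^t[\log\{2N(\epsilon)\}]^{1/2}d\epsilon$.
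* **The information identity of Guo et al. (2005).** If $x$ is square integrable and independent of $\xi$, and $y_u=u^{1/2}x+\xi$, then the mutual information satisfies $dI(x;y_u)/du=E\|x-E(x\mid y_u)\|^2/2$.

For lower bounds we choose $(\mu,\theta)$, given $\beta$, so that $Y/\sigma\sim N(Z\beta,I)$.

### A1. Proofs of Theorems 1 & 2

**Lemma 1.** *Let $k\ge1$ and $\delta\le1/8$. Suppose $\|Z(\beta^i-\beta^0)\|\le\Delta$ for $i=1,\dots,k$. Suppose there are disjoint events $E_0,\dots,E_k$ with $\Pr_{\beta^i}(E_i)\ge1-\delta$ for every $i$. Then*
$$\Delta\ge2z_\delta,\qquad \Delta^2\ge2\log\{k/(3\delta)\}\ge2\log k .$$

*Proof.* This is a standard testing argument. Some $i\ge1$ has $\Pr_{\beta^0}(E_i)\le\delta/k$. The Neyman–Pearson lemma gives $1-\delta\le\Phi(\Delta-z_{\delta/k})$, that is, $\Delta\ge z_{\delta/k}+z_\delta$. This proves the first claim. Since $z_\delta\ge1$,
$$\delta/k=1-\Phi(z_{\delta/k})\ge\phi(z_{\delta/k}+1)\ge\phi(\Delta)\ge e^{-\Delta^2/2}/3.\qquad\blacksquare$$

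**Lemma 2.** *If $\|\beta\|_0\le s$ and $\lambda\ge1$, then $\Pr\{M(\beta)>\lambda\}\le2e^{-\lambda^2/2}$.*

*Proof.* Let $W=S\cup F$. The vector $Zg^W$ is standard normal on the span of $Z_W$. By the definition of $B$, it lies in $\{Ze:\operatorname{supp}e\subseteq W,\ \|e\|_w\le B\}$ with probability at least $1/2$. Its distance from that set is $d_W(\beta)$.

Apply isoperimetry and sum over $F$, including the empty set:
$$\Pr\{M(\beta)>\lambda\}\le\tfrac12e^{-\lambda^2/2}\Big\{1+\sum_{k\ge1}k^{-1}e^{-\lambda(2\log k)^{1/2}}\Big\}.$$
By comparison with an integral, the sum is at most $1+\int_0^\infty xe^{-\lambda x}dx=1+\lambda^{-2}$. $\blacksquare$

***Proof of Theorem 1.* Part (a).** Work on the event $M(\beta)\le\lambda$. A minimizer $b$ then has $M(b)\le\lambda$. Suppose its support $T$ differs from $S$, and put $W=S\cup T$. There are vectors $e,e'$ supported on $W$, with $\|e\|_w,\|e'\|_w\le B$, such that
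$$\|Z(\hat\beta^W-\beta-e)\|\le\lambda+\ell(T\setminus S\mid S),\qquad \|Z(\hat\beta^W-b-e')\|\le\lambda+\ell(S\setminus T\mid T).$$
Let $v=b+e'-\beta-e$. The triangle inequality and the definition of $A$ give
$$\|Zv\|\le2\lambda+A\rho(T\setminus S\mid S)+A\rho(S\setminus T\mid T).\tag{4}$$

On the nonempty symmetric difference of $S$ and $T$, we have $|v_j|\ge(t-2B)w_j$. Thus $v/(t-2B)$ is feasible for both minima $\rho$ in (4), and its weighted norm is at least one. Consequently
$$\max\{\rho(T\setminus S\mid S),\ \rho(S\setminus T\mid T),\ 1/U\}\le\frac{\|Zv\|}{t-2B}.$$
Substituting in (4) and dividing by $\|Zv\|>0$ gives $t-2B\le2\lambda U+2A$. This contradicts (2), so $\hat S=S$.

On the same event, the term $F=\emptyset$ in (1) gives $d_S(\beta)\le\lambda$. Hence $\|g^S\|_w\le B+\lambda U<t$, and $\hat\beta^S$ has the signs of $\beta$.

**Part (b).** Fix $T$. Let $F_1,\dots,F_k$ be the first $k$ sets in its list, and let $v^i$ attain $\rho(F_i\mid T)$. Take $\beta^0$ with support $T$ and sufficiently large entries. Then $\beta^0$ and the vectors $\beta^i=\beta^0+tv^i$ belong to $\Theta(2s,t)$. Their supports $T,T\cup F_1,\dots,T\cup F_k$ are distinct. Lemma 1 gives $t\rho(F_k\mid T)\ge(2\log k)^{1/2}$, so $t\ge A$.

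Next choose $v$ and $j$ with $\|v\|_0\le2s$, $|v_j|=w_j$ and $\|Zv\|=1/U$. Take $\beta^0$ with support $\operatorname{supp}v\setminus\{j\}$ and large entries. Lemma 1, applied to $\beta^0$ and $\beta^0+tv$, gives $t\ge2z_\delta U$. These two arguments use only recovery of the support.

Finally, suppose $t<B$. Some $W$ with $|W|\le2s$ has $\Pr(\|g^W\|_w\ge t)\ge1/2$. By symmetry, $g_j^W\le-tw_j$ for some $j\in W$ with probability at least $1/4$. Take $\beta_j=tw_j$ on $W$ and zero elsewhere. The oracle estimator then has a wrong sign with probability at least $1/4>\delta$, a contradiction.

**Part (c).** By (b), $A,B\le t$ and $U\le t/(2z_\delta)$. With $\lambda=\epsilon z_\delta/2\to\infty$, the right side of (2) is at most $(4+\epsilon/2)t$. Apply (a). $\blacksquare$

***Proof of Theorem 2.* Lower bound.** Suppose a ball of radius $\Delta$ meets $k\ge2$ of the sets $K_\varsigma$. Then $\Theta(s,t)$ contains $k$ vectors with distinct sign patterns whose means are within $2t\Delta$ of one another. If sign recovery is possible, Lemma 1 gives
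$$4t^2\Delta^2\ge2\log\{k/(6\delta)\}\ge\tfrac12\log(k/\delta),$$
where the last step uses $k/\delta\ge16$. Hence $t\ge\Gamma/4$.

**Upper bound.** Put $H_\varsigma=\Gamma K_\varsigma$ and $x=\Gamma Z\beta/t$. We observe $y_u=u^{1/2}x+\xi$ with $u=(t/\Gamma)^2$, and $x\in H_L$, where $L=\operatorname{sgn}\beta$.

For any point $z$ and $k\ge2$, the $k$th nearest set $H_\varsigma$ is at squared distance at least $2\log(k/\delta)$. Therefore
$$\sum_\varsigma\exp\{-\operatorname{dist}^2(z,H_\varsigma)\}\le1+\sum_{k\ge2}(\delta/k)^2\le1+\delta^2.\tag{5}$$

Give $x$ any finitely supported prior on $\bigcup_\varsigma H_\varsigma$, and let $h(u)$ be the conditional entropy of $L$ given $y_u$. For a probability vector $p$ and real numbers $l_\varsigma$, Gibbs' inequality states that
$$-\sum_\varsigma p_\varsigma\log p_\varsigma\le\sum_\varsigma p_\varsigma l_\varsigma+\log\sum_\varsigma e^{-l_\varsigma}.$$
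Apply it to the posterior law of $L$ and use (5). For every statistic $z(y_u)$,
$$h(u)\le E\operatorname{dist}^2\{z(y_u),H_L\}+\delta^2.\tag{6}$$

We first bound $h(32)$. Let $\hat x\in H_{\hat L}$ be a nearest point of $\bigcup_\varsigma H_\varsigma$ to $y_{32}/32^{1/2}$. Given $x$, let $Q_\varsigma$ project on the span of $x$ and $H_\varsigma$, which has dimension at most $s+1$. Comparing $\hat x$ with $x$ gives $\|\hat x-x\|^2\le2\langle\xi,\hat x-x\rangle/32^{1/2}$. Thus $2\|\hat x-x\|^2\le\|Q_{\hat L}\xi\|^2/4$, and
$$\|\hat x-x\|^2\le\|Q_{\hat L}\xi\|^2/4-\operatorname{dist}^2(x,H_{\hat L}).$$
Exponentiate and bound the right side by its sum over all sign patterns. Since $E\exp(\chi_m^2/4)=2^{m/2}$, inequality (5) yields
$$E\exp(\|\hat x-x\|^2)\le2^{(s+1)/2}(1+\delta^2)\le e^s.$$
Jensen's inequality and (6) now give $h(32)\le s+\delta^2$.

Next, since $L$ is a function of $x$,
$$h(u)=h(0)-I(x;y_u)+I(x;y_u\mid L).$$
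Differentiate using the information identity, and apply the orthogonality of conditional expectations:
$$h'(u)=-\tfrac12E\|E(x\mid y_u,L)-E(x\mid y_u)\|^2 .$$
Because $H_L$ is convex, $E(x\mid y_u,L)\in H_L$. Taking $z(y_u)=E(x\mid y_u)$ in (6) therefore gives $h'(u)\le-\{h(u)-\delta^2\}/2$. It follows that
$$h(u)\le\delta^2+se^{-(u-32)/2}\le\delta\qquad\text{for }u\ge32+2\log(2s/\delta).$$
The Bayes probability of error is at most $h(u)$, because $1-\max_\varsigma p_\varsigma\le-\sum_\varsigma p_\varsigma\log p_\varsigma$.

This bound holds for every finitely supported prior. By the minimax theorem, each finite set of parameter values admits a randomized rule with error at most $\delta$ on that set. Randomized rules with finitely many actions form a weak-star compact set in a finite product of $L^\infty$ spaces. Each error probability is continuous in that topology, since the observation has a density. The finite intersection property gives one rule with error at most $\delta$ at all parameter values. $\blacksquare$

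### A2. Proof of Proposition 1

The bounds involving $A$ and $U$ were proved in Theorem 1(b). In particular, $U\le t$.

Fix $W$ with $|W|\le2s$. For $j\in W$, let $u_j$ be the vector in the span of $Z_W$ satisfying $\langle u_j,Zv\rangle=v_j/w_j$ for all $v$ supported on $W$. Then $g_j^W/w_j=\langle u_j,\xi\rangle$ and $\|u_j\|\le t$.

Let $0<\epsilon\le t$. Suppose the vectors $u_j$, $j\in J$, are at least $\epsilon$ apart and lie in a ball of radius $2\epsilon$. Divide $J$ into at most $3t^2/\epsilon^2$ classes, within each of which the values $\|u_j\|^2$ differ by at most $\epsilon^2/2$. For distinct $i,j$ in one class $J'$,
$$\langle u_i,u_i-u_j\rangle=\tfrac12(\|u_i\|^2-\|u_j\|^2+\|u_i-u_j\|^2)\ge\epsilon^2/4 .$$

For $j\in J'$, define a vector $\beta^j$ that vanishes outside $W$ by
$$\beta_i^j=4t\epsilon^{-2}w_i(q_i-\langle u_i,u_j\rangle)\qquad(i\in W).$$
Here $q_i=\|u_i\|^2$ for $i\in J'$, and $q_i$ is a sufficiently large constant otherwise. Then $\beta^j\in\Theta(2s,t)$ and its support is $W\setminus\{j\}$. Moreover,
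$$\|Z(\beta^j-\beta^{j'})\|=4t\epsilon^{-2}\|u_j-u_{j'}\|\le16t/\epsilon .$$
Lemma 1 gives $|J'|\le1+\exp(128t^2/\epsilon^2)$, so $\log|J|\le Ct^2/\epsilon^2$.

Maximal separated sets are covers, so the covering numbers of $\{u_j\}$ satisfy $\log N(\epsilon)\le\log N(2\epsilon)+Ct^2/\epsilon^2$. Since $N(t)=1$, summing over dyadic scales gives $\log N(\epsilon)\le Ct^2/\epsilon^2$. Also $N(\epsilon)\le2s$. Dudley's bound yields
$$E\|g^W\|_w\le C\int_0^t\min[\{\log(4s)\}^{1/2},\ t/\epsilon]\,d\epsilon\le Ct\log\log(16s).$$
The median is at most twice the mean. $\blacksquare$

### A3. Proofs of Theorem 3 & Proposition 2

**Lemma 3.** *Assume (3), and suppose $w_j^2\ge\sigma^2\log(1+R_j)/(n\omega)$ for all $j$. Then*
$$A\le16+2U,\qquad B\le6^{1/2}+2U .$$

*Proof.* For $B$, fix $W$ with $|W|\le2s$. The normal equations give $g^W=g^0-\gamma^W\zeta$. Here $g^0=(X_W^\top X_W)^{-1}X_W^\top\varepsilon$, and $\zeta\sim N\{0,\sigma^2/\mathrm{RSS}_D(W)\}$ is independent of $g^0$. This also verifies the formula for $\mathrm{se}_j$.

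Since $\operatorname{var}(g_j^0)\le\sigma^2/(n\omega)$,
$$\Pr(\|g^0\|_w>6^{1/2})\le\sum_j(1+R_j)^{-3}<1/4 .$$
By independence, $\|\gamma^W\|_w\operatorname{sd}(\zeta)\le U$, so $\Pr(\|\gamma^W\zeta\|_w>2U)<1/4$. The bound on $B$ follows.

For $A$, fix $T$ and consider the first $k$ sets $F$ in its list. Let $\Delta$ be the largest of their values $\rho(F\mid T)$, and note that $\Delta U\ge1$. Write $D_c$ for the centred treatment. For each $F$, choose $v^F$ attaining $\rho(F\mid T)$ and a scalar $\vartheta_F$ with
$$\|Xv^F-\vartheta_FD_c\|\le\sigma\Delta .$$
Changing both signs if necessary, assume $\vartheta_F\ge0$.

Let $(v^*,\vartheta_*)$ be the pair with the largest $\vartheta_F$. Put $\tau_F=\vartheta_F/\vartheta_*$, or zero if $\vartheta_*=0$. The vector $v^F-\tau_Fv^*$ has at most $3s$ nonzero entries, and its image under $X$ has norm at most $2\sigma\Delta$. By (3) and the definition of $U$,
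$$\|v^F-\tau_Fv^*\|^2\le\frac{4\sigma^2\Delta^2}{n\omega},\qquad \|v^*\|_w\le\Delta U.\tag{7}$$

Choose a grid of $\lceil2\Delta U\rceil\le3\Delta U$ points in $[0,1]$ such that every point of the interval is within $1/(4\Delta U)$ of the grid. For a grid point $\tau$, put
$$G_\tau=\{j\notin T:\ \tau|v_j^*|\ge w_j/2\}.$$
Assign each $F$ to a grid point $\tau$ nearest to $\tau_F$. If $j\in F\triangle G_\tau$, then $|v_j^F-\tau v_j^*|\ge w_j/2$, and hence $|v_j^F-\tau_Fv_j^*|\ge w_j/4$. By (7),
$$\sum_{j\in F\triangle G_\tau}\log(1+R_j)\le64\Delta^2 .$$

The number of sets $J$ with $\sum_{j\in J}\log(1+R_j)\le x$ is at most $e^{2x}\prod_{m\ge2}(1+m^{-2})\le2e^{2x}$. Since $\tau$ and $F\triangle G_\tau$ determine $F$, we obtain $k\le6\Delta U\exp(128\Delta^2)$. Finally, $2\log(6x)\le4x^2$ for $x\ge1$. Thus $2\log k\le(256+4U^2)\Delta^2$, which proves the bound on $A$. $\blacksquare$

***Proof of Theorem 3.*** In (a), $U\le1/\lambda\le1$. Lemma 3 gives
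$$2(A+B+\lambda U)\le2(16+6^{1/2})+8+2<47,$$
and Theorem 1(a) applies.

In (b), Theorem 1(b) gives $t\ge2z_\delta U\ge2z_\delta\,\mathrm{se}_j/w_j$. At least $R_j$ singletons satisfy $\rho(\{i\}\mid\emptyset)\le n^{1/2}w_j/\sigma$. Hence $t\ge A\ge\sigma(2\log R_j/n)^{1/2}/w_j$. $\blacksquare$

***Proof of Proposition 2.*** Rescaling $D$ does not change $Z$, so assume that the centred treatment equals the displayed sum. Then $\gamma_j^W\in\{0,1\}$ and $\mathrm{RSS}_D(W)\ge n/\log(1+r)$. Thus $\mathrm{se}_j^2\le\{2+\log(1+r)\}/n$ and $U\le2$. Lemma 3 bounds $A$ and $B$ by constants. Part (a) follows from Theorem 1(a) with $\lambda=t/8$.

For (b), let $S=\{1,\dots,s\}$ and $S'=\{s+1,\dots,2s\}$. Let $\beta$ equal $tw_1$ on $S$, and let $\beta'$ equal $-tw_1$ on $S'$, both being zero elsewhere. The form of the treatment gives $\|Z(\beta-\beta')\|^2\le2t^2$.

Put $V=\mathrm{RSS}(S')-\mathrm{RSS}(S)$. Under $\beta$, with $m=(I-P_{S'})Z\beta$,
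$$V=\xi^\top(P_S-P_{S'})\xi+2\langle m,\xi\rangle+\|m\|^2,\qquad\|m\|^2\le2t^2 .$$

The span of $Z_S$ contains the subspace $\{Xv:\operatorname{supp}v\subseteq S,\ \sum_jv_j=0\}$, of dimension $s-1$. The span of $Z_{S'}$ contains the corresponding subspace, and these two subspaces are orthogonal. The quadratic form is therefore a difference of independent $\chi^2_{s-1}$ variables, plus $O_p(1)$. Since $t^2=o(s^{1/2})$, the ratio $V/(2s^{1/2})$ converges in law to $N(0,1)$. The same argument gives the same limit under $\beta'$.

Let $q_n=\mathrm{pen}(S)-\mathrm{pen}(S')$. Selecting $S$ requires $V\ge q_n$, and selecting $S'$ requires $V\le q_n$. Convergence to a continuous distribution function is uniform. The two probabilities of correct selection therefore sum to at most $1+o(1)$. $\blacksquare$
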